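\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Critical pacemaker strength for almost global synchronization of Kuramoto oscillators on time-varying networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pacemaker strength that guarantees entrainment of Kuramoto oscillators from almost all initial phases is determined for networks whose non-negative coupling may be directed and may vary in time in any prescribed way. When natural frequencies are identical, we prove that synchronization is almost global if the pacemaker acts on every node with more than $\sqrt2$ times that node's largest weighted in-degree. The asymptotic rate is then at least the smallest pacemaker strength. The constant $\sqrt2$ is optimal. Below it, there is a connected symmetric network of $50$ oscillators, with periodic and arbitrarily slowly varying weights, that has an exponentially stable state with ten oscillators in anti-phase to the pacemaker. When natural frequencies are non-identical, adding the detuning to the in-degree in this condition makes almost all solutions converge to one trajectory near the pacemaker. This condition is also optimal when the bound on the detuning is at most $1/50$ of the bound on the in-degree.
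\end{abstract}

\section{Introduction}

The Kuramoto model \cite{kuramoto} is a standard description of weakly coupled oscillators, and a central question about it is when synchronization occurs from almost all initial phases \cite{survey}. For identical oscillators with constant symmetric coupling, the model is a gradient system, and the question can be studied through the local minima of an energy. This has been done for dense graphs \cite{kst,lz,critical} and under spectral conditions \cite{expander,mcrae}. Directed or time-varying coupling removes the energy, and results for general topologies usually restrict the phases. For example, the authors in \cite{zhangzhu} treated digraphs with a spanning tree when the initial phases lie in an open half-circle. The authors in \cite{luatay} treated time-varying couplings and frequencies in an invariant region where phase differences are less than $\frac\pi2$.

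In many applications, such as circadian entrainment and clock distribution, the oscillators are also driven by a pacemaker \cite{kori,wd}. Wang and Doyle \cite{wd} showed that a pacemaker can overcome the half-circle restriction. For constant symmetric coupling, they proved exponential synchronization from all initial phases within $\varepsilon<\pi$ of the pacemaker, if the pacemaker is strong enough at every node. The strength they require tends to infinity as $\varepsilon\to\pi$. For constant acyclic digraphs, it follows from \cite[Theorem 2.2]{djd} that locking is almost global when, at every node, the pacemaker strength exceeds the weighted in-degree plus the detuning. That proof proceeds node by node and does not allow cycles. To our knowledge, the strength that is needed on general directed or time-varying networks has not been determined.

This strength is a natural design parameter. In a wireless network, links are asymmetric and they appear and disappear. A designer may know only a bound $d$ on the total coupling that a node receives, and must choose a pacemaker strength $g$ that works for all networks obeying this bound.

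We show that, for identical natural frequencies and non-negative coupling prescribed independently of the phases, the critical value is
\[
g=\sqrt2\,d .
\]
Above it, every such network synchronizes from almost all initial phases, at asymptotic rate at least $g$ (Theorem~\ref{th:identical}). Below it, some network fails on an open set of initial phases (Theorem~\ref{th:sharp}). The failure occurs with symmetric weights that change as slowly as we please, so the critical value is the same for every positive bound on the speed of the weights. Non-identical natural frequencies are covered by Theorem~\ref{th:nonidentical} and, for small detuning, by Theorem~\ref{th:sharp}. The case of equality is not decided.

Sufficiency rests on the observation that above $\sqrt2$ every solution ends in one of $2^N$ boxes on which the flow preserves an order. An argument of the type used by Hirsch for cooperative systems \cite{hirsch} then shows that all boxes but one retain a null set. Optimality takes more work. Time variation is known to be able to stabilize linear systems \cite{meerkov} and synchronous states of networks \cite{zs,zc}. Here we must stabilize an anti-phase state with non-negative, slow weights, under a degree bound that is arbitrarily close to making this impossible. We construct conical eigenvalue crossings at all positions in the spectrum of the Jacobian, a device familiar from quantum control \cite{boscain}. We then use them to equalize all Floquet multipliers. This last step adapts an idea of Bonatti, D\'iaz and Pujals \cite{bdp}, and is related to the theory of open matrix semigroups \cite{smt}. The versions that we need are proved in full.

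\section{Problem formulation and model transformation}

Consider $N$ oscillators with phases $\varphi_i$ and a pacemaker with phase $\varphi_0$:
\begin{equation}\label{eq:phi}
\dot\varphi_0=w_0,\qquad
\dot\varphi_i=w_i(t)+\sum_{j\ne i}a_{i,j}(t)\sin(\varphi_j-\varphi_i)+g_i\sin(\varphi_0-\varphi_i),
\end{equation}
where $i$ and $j$ range over $1,\dots,N$. The constant $g_i>0$ is the pacemaker strength at node $i$, and $g_{\min}=\min_i g_i$. We write $d_i(t)=\sum_{j\ne i}a_{i,j}(t)$ for the weighted in-degree and $\Omega_i(t)=w_i(t)-w_0$ for the detuning.

\begin{assumption}\label{as}
The functions $a_{i,j}(t)\ge0$ and $\Omega_i(t)$ are bounded and measurable, and do not depend on the phases.
\end{assumption}

Neither symmetry nor connectivity is assumed. Solutions are absolutely continuous, and differential relations hold for almost every $t$. As in \cite{wd}, we pass to the relative phases $\xi_i=\varphi_i-\varphi_0$, taken modulo $2\pi$:
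\begin{equation}\label{eq:xi}
\dot\xi_i=\Omega_i(t)-g_i\sin\xi_i+\sum_{j\ne i}a_{i,j}(t)\sin(\xi_j-\xi_i).
\end{equation}
Here $|\xi_i|$ denotes the distance to $0$ on the circle, $\|\xi\|_\infty=\max_i|\xi_i|$, and $\mathbb P$ is the uniform probability on the initial states $\xi(0)$. The condition to be studied is
\begin{equation}\label{eq:cond}
g_i>\sqrt2\,\sup_{t\ge0}\big(d_i(t)+|\Omega_i(t)|\big),\qquad 1\le i\le N .
\end{equation}
When it holds, define $\delta\in[0,\frac\pi4)$, $\eta>0$ and $\alpha_0$ by
\begin{equation}\label{eq:delta}
\sin\delta=\max_i\sup_t\frac{d_i(t)+|\Omega_i(t)|}{g_i},\qquad
\eta=g_{\min}\Big(\frac1{\sqrt2}-\sin\delta\Big),\qquad
\alpha_0=\frac{g_{\min}}{\sqrt2}.
\end{equation}
Then (\ref{eq:xi}) gives
\begin{equation}\label{eq:drift}
|\dot\xi_i+g_i\sin\xi_i|\le g_i\sin\delta .
\end{equation}

Divide the circle into the near arc $(-\frac\pi4,\frac\pi4)$, the far arc $[\frac{3\pi}4,\frac{5\pi}4]$, and the two side arcs between them. By (\ref{eq:drift}), $\xi_i$ moves strictly towards $0$ on a neighborhood of the closed side arcs, and its speed on them is at least $\eta$. So an oscillator can only pass from the far arc to a side arc and from there to the near arc. It changes arc at most twice, and spends at most $\pi/(2\eta)$ time units in a side arc. We call
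\[
T=\inf\{t\ge0:\ \|\xi(t)\|_\infty<\pi/4\}\in[0,\infty]
\]
the capture time. For $t\ge T$ we have $\|\xi(t)\|_\infty\le\frac\pi4$.

For $S\subset\{1,\dots,N\}$, let $B_S\subset\mathbb R^N$ be the box given by $\xi_i\in[\frac{3\pi}4,\frac{5\pi}4]$ for $i\in S$ and $\xi_i\in[-\frac\pi4,\frac\pi4]$ for $i\notin S$. Put $\sigma_i=1$ for $i\in S$ and $\sigma_i=-1$ otherwise, and let $\one_S$ be the indicator vector of $S$. These signs make (\ref{eq:xi}) cooperative on $B_S$:

\begin{lemma}\label{le:order}
Let two solutions $\xi,\xi'$ of (\ref{eq:xi}) lie in $B_S$ during a time interval. On that interval, $u_i=\sigma_i(\xi_i'-\xi_i)$ satisfies
\begin{equation}\label{eq:u}
\dot u_i=\sigma_ik_i(t)u_i+\sum_{j\ne i}b_{i,j}(t)\,(u_j-\sigma_i\sigma_ju_i),
\end{equation}
where $b_{i,j}\ge0$ and $k_i=g_i\int_0^1|\cos(\xi_i+s(\xi_i'-\xi_i))|\,ds\ge\alpha_0$.
\end{lemma}
\begin{proof}
The segment $\xi^s=\xi+s(\xi'-\xi)$, $0\le s\le1$, lies in $B_S$. Hence $-\sigma_i\cos\xi_i^s\ge1/\sqrt2$. The difference $\xi_j^s-\xi_i^s$ is within $\frac\pi2$ of $0$ if $\sigma_i=\sigma_j$, and within $\frac\pi2$ of $\pm\pi$ otherwise. Therefore
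\[
b_{i,j}=\sigma_i\sigma_ja_{i,j}\int_0^1\cos(\xi_j^s-\xi_i^s)\,ds\ge0 .
\]
Subtracting the equations for $\xi$ and $\xi'$ gives (\ref{eq:u}).
\end{proof}

\begin{lemma}\label{le:capture}
Suppose that Assumption~\ref{as} and (\ref{eq:cond}) hold, and put $K=2+2\sum_ig_i/\alpha_0$. Then
\begin{equation}\label{eq:tail}
\mathbb P\big(T>K^{2N+1}s\big)\le(N+1)e^{-\alpha_0s}\qquad\text{for all }s>\frac{\pi}{2\eta}.
\end{equation}
In particular, $T$ is finite on an open set of initial states of full measure.
\end{lemma}
\begin{proof}
Put $t_m=K^ms$. Let $Z_{S,m}\subset B_S$ be the compact set of states at time $t_m$ whose solutions stay in $B_S$ on $[t_m,t_{m+1}]$.

Suppose that $T>t_{2N+1}$. There are at most $2N$ changes of arc, so one of the intervals $(t_m,t_{m+1})$, $0\le m\le2N$, contains none. This interval is longer than $\pi/(2\eta)$, so no oscillator is in a side arc during it. Hence $\xi(t_m)\in Z_{S,m}$ for some $S\neq\emptyset$.

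Next we bound the volume of $Z_{S,m}$ for $S\ne\emptyset$. Write (\ref{eq:u}) as $\dot u=A(t)u$. The off-diagonal entries of $A$ are non-negative, and
\[
(A\one_S)_i=k_i+\sum_{j\notin S}b_{i,j}\ge\alpha_0\quad(i\in S),\qquad
(A\one_S)_i=\sum_{j\in S}b_{i,j}\ge0\quad(i\notin S).
\]
Thus $A\one_S\ge\alpha_0\one_S$ entrywise. If two points of $Z_{S,m}$ differ by $\rho\one_S$ with $\rho>0$, the comparison principle for cooperative linear systems gives $u(t)\ge\rho e^{\alpha_0(t-t_m)}\one_S$ on $[t_m,t_{m+1}]$. Since $u_i\le\frac\pi2$, we get $\rho\le\frac\pi2e^{-\alpha_0(t_{m+1}-t_m)}$.

Fix $i_0\in S$ and use the coordinates $\xi_{i_0}$, $\xi_i-\xi_{i_0}$ for $i\in S\setminus\{i_0\}$, and $\xi_j$ for $j\notin S$. This change preserves volume. Each of the last $N-1$ coordinates ranges over an interval of length at most $\pi$, and fixing them gives a line parallel to $\one_S$. By Fubini's theorem,
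\[
(2\pi)^{-N}\operatorname{vol}Z_{S,m}\le2^{-N-1}e^{-\alpha_0(K-1)t_m}.
\]

The divergence of (\ref{eq:xi}) is at least $-\sum_i(g_i+d_i)\ge-\alpha_0(K-2)$. By Liouville's formula, the density of $\xi(t_m)$ with respect to the uniform probability is at most $e^{\alpha_0(K-2)t_m}$. So $\mathbb P(\xi(t_m)\in Z_{S,m})\le2^{-N-1}e^{-\alpha_0s}$, and summing over $S$ and $m$ gives (\ref{eq:tail}). The set $\{T<\infty\}$ is open by continuous dependence on initial states.
\end{proof}

\section{The identical natural frequency case}

When $w_1=\dots=w_N=w_0$, we obtain a synchronization condition and a rate together:

\begin{theorem}\label{th:identical}
Suppose that Assumption~\ref{as} holds, that $\Omega_i\equiv0$, and that $g_i>\sqrt2\sup_td_i(t)$ for every $i$. Then, outside a closed null set of initial phases, the capture time $T$ is finite and
\begin{equation}\label{eq:rate}
\|\xi(t)\|_\infty\le e^{-g_{\min}(t-T)}\qquad\text{for all }t\ge T .
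\end{equation}
\end{theorem}
\begin{proof}
The first assertion is Lemma~\ref{le:capture}. For $t\ge T$, put $\varepsilon(t)=\|\xi(t)\|_\infty\le\frac\pi4$. If $\xi_i=\varepsilon$, all coupling terms in $\dot\xi_i$ are non-positive. If $\xi_i=-\varepsilon$, they are non-negative. Hence $\dot\varepsilon\le-g_{\min}\sin\varepsilon$, which integrates to
\[
\tan\frac{\varepsilon(t)}2\le\tan\frac\pi8\;e^{-g_{\min}(t-T)} .
\]
Since $\varepsilon\le2\tan\frac\varepsilon2$ and $2\tan\frac\pi8<1$, this gives (\ref{eq:rate}).
\end{proof}

\begin{remark}
For initial phases within $\varepsilon\in[\frac\pi2,\pi)$ of the pacemaker, \cite[Theorem 1]{wd} requires $g_{\min}>\max_id_i/\sin\varepsilon$ and a spectral inequality. Theorem~\ref{th:identical} shows that the first inequality, at the single value $\varepsilon=\frac{3\pi}4$, suffices for almost all initial phases. An exceptional set is unavoidable, since every point of $\{0,\pi\}^N$ is an equilibrium.
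\end{remark}

\begin{remark}
The rate $g_{\min}$ is attained by the uncoupled network, so it is the exact worst-case asymptotic rate. By (\ref{eq:tail}), the mean capture time is bounded uniformly over all couplings with given $N$, $g_i$ and $\delta$. This bound grows rapidly with $N$, and we do not claim that it is tight.
\end{remark}

\section{The non-identical natural frequency case}

With detuning, the relative phases cannot in general tend to zero. They still forget their initial values and settle near the pacemaker:

\begin{theorem}\label{th:nonidentical}
Suppose that Assumption~\ref{as} and (\ref{eq:cond}) hold, and let $\delta$ be given by (\ref{eq:delta}).
\begin{enumerate}
\item The cube $[-\delta,\delta]^N$ is positively invariant. If $\bar\xi$ is any solution starting in it, then outside a closed null set of initial phases, $T$ is finite and
\[
\|\xi(t)-\bar\xi(t)\|_\infty\le15\,e^{-(g_{\min}\cos\delta)(t-T)}\qquad\text{for all }t\ge T .
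\]
\item If the $a_{i,j}$ and $\Omega_i$ have a common period, $\bar\xi$ can be chosen with that period. If they are constant, $\bar\xi$ can be chosen constant, so phase locking is almost global.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Invariance follows from (\ref{eq:drift}), and finiteness of $T$ from Lemma~\ref{le:capture}. For $t\ge T$, apply Lemma~\ref{le:order} to $\bar\xi$ and $\xi$ with $S=\emptyset$. Then $\dot u_i=-k_iu_i+\sum_jb_{i,j}(u_j-u_i)$, so $y=\|u\|_\infty$ satisfies $\dot y\le-(\min_ik_i)\,y$.

Using $k_i\ge\alpha_0$ gives $y(t)\le\frac\pi2e^{-\alpha_0(t-T)}$, and hence $g_{\min}\int_T^\infty y\,dt\le\pi/\sqrt2$. Since $|\bar\xi_i|\le\delta$, we also have $k_i\ge g_{\min}(\cos\delta-y)$. Therefore $y(t)\le\frac\pi2e^{\pi/\sqrt2}e^{-(g_{\min}\cos\delta)(t-T)}$, and the prefactor is less than $15$.

2) By the same differential inequality, the solution map over a time $t$ contracts the cube by a factor of at most $e^{-\alpha_0t}$. In the periodic case, the period map thus has a fixed point in the cube. In the constant case, the time-$t$ maps commute, so their unique fixed points coincide and give an equilibrium.
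\end{proof}

\begin{remark}
Condition (\ref{eq:cond}) gives locking and trapping at once, and each node can check it locally. The error $\delta$ and the rate $g_{\min}\cos\delta$ are both attained by a single oscillator with $\Omega_1=g_1\sin\delta$.
\end{remark}

\section{Optimality of the pacemaker strength}

We now show that the conclusions of Theorems~\ref{th:identical} and~\ref{th:nonidentical} can fail just below the threshold. The identical frequency case is $\omega=0$.

\begin{theorem}\label{th:sharp}
Let $d>0$, $0\le\omega\le d/50$ and $0<g<\sqrt2(d+\omega)$. Take $N=50$ and $g_i=g$ for all $i$. There are constant detunings with $|\Omega_i|\le\omega$, and a state $\xi^*$ with ten components equal to $\pi$, such that the following hold.
\begin{enumerate}
\item For every $\nu>0$, there is a non-negative, symmetric, periodic $C^\infty$ coupling on a fixed connected graph, with $d_i(t)\le d$ and $|\dot a_{i,j}(t)|<\nu$, for which $\xi^*$ is a locally exponentially stable equilibrium of (\ref{eq:xi}).
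\item There is a symmetric, periodic, piecewise constant coupling for which all solutions starting in some ball around $\xi^*$ satisfy $\|\xi(t)-\xi^*\|_\infty<\frac\pi4$ for all $t\ge0$. In this coupling, each node has at most one neighbor at a time, and all active links have the same strength, which lies in $(0,d]$.
\end{enumerate}
\end{theorem}

The proof occupies this section. If $g/d<7/5$, replace $d$ by $5g/7$ and $\omega$ by $0$. After rescaling time, we may thus assume that $d=1$, $0\le\omega\le1/50$ and
\begin{equation}\label{eq:range}
7/5\le g<\sqrt2(1+\omega)<13/9 .
\end{equation}

\subsection{A family of networks with a common equilibrium}

By (\ref{eq:range}), we can fix $\beta>\frac\pi4$ so close to $\frac\pi4$ that
\begin{equation}\label{eq:beta}
\gamma=\cos\beta>0.7,\qquad h=-\cos2\beta\in(0,0.02),\qquad x_0=\frac{g\sin\beta-\omega}{\sin2\beta}\in(0,1).
\end{equation}
The nodes, their phases and their detunings are as follows:
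\[
\begin{array}{c|cccc}
\text{node}&p_1,p_2&q_1,q_2&l_1,\dots,l_{10}&r_1,\dots,r_{36}\\\hline
\xi^*_i&\pi+\beta&\pi-\beta&\pi&0\\
\Omega_i&-\omega&\omega&0&0
\end{array}
\]
We call the $l$'s and $r$'s axis nodes. Let $\cM$ be the convex hull of the adjacency matrices of all matchings on the $50$ nodes, including the empty one. Its elements are symmetric and have degrees at most $1$. Define
\[
\cA=\{a\in\cM:\ \xi^*\text{ is an equilibrium of (\ref{eq:xi}) with coupling }a\}.
\]
The equilibrium equations are affine in $a$, so $\cA$ is a convex polytope. Its relative interior is denoted by $\cA^\circ$.

We will use the following elements of $\cA$. Put $x_\epsilon=x_0-\epsilon/(2\gamma)$, where $\epsilon>0$ is small.
\begin{itemize}
\item The \emph{base network} has the edges $p_1q_1$ and $p_2q_2$, of weight $x_0$.
\item The \emph{triangle network} has $l_1p_1$ and $l_1q_1$ of weight $\epsilon$, $p_1q_1$ of weight $x_\epsilon$, and $p_2q_2$ of weight $x_0$.
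\item The \emph{hexagon network} has $l_1p_1$, $l_1q_2$, $l_2q_1$ and $l_2p_2$ of weight $\epsilon$, and $p_1q_1$ and $p_2q_2$ of weight $x_\epsilon$.
\end{itemize}
In each of them $\xi^*$ is an equilibrium, because $g\sin\beta-\omega=x_\epsilon\sin2\beta+\epsilon\sin\beta$ and the two forces on an attached node $l_i$ cancel. Edges between axis nodes exert no force at $\xi^*$, so adding them preserves the equilibrium.

Membership in $\cM$ is checked as follows. A weighted bipartite graph with degrees at most $1$ is in $\cM$, by Birkhoff's theorem \cite{hj}. So is a uniformly weighted clique of even order with degrees at most $1$, by averaging its perfect matchings. The set $\cM$ is closed under node-disjoint unions and under lowering weights. So if a disjoint union of such graphs has all degrees less than $1$, every nearby non-negative weighted graph is in $\cM$. All networks used below are of this kind. Every $a\in\cA^\circ$ contains each edge that occurs anywhere in $\cA$, so the elements of $\cA^\circ$ share one connected graph.

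With $e_i$ the standard basis vectors, the Jacobian of (\ref{eq:xi}) at $\xi^*$ is the symmetric matrix
\begin{equation}\label{eq:J}
J(a)=-g\operatorname{diag}(\cos\xi_i^*)-\sum_{i<j}a_{i,j}\cos(\xi_i^*-\xi_j^*)(e_i-e_j)(e_i-e_j)^T .
\end{equation}
Its eigenvalues are denoted by $\lambda_1\ge\dots\ge\lambda_{50}$. For the base network they are $g$ (ten times), $-g$ ($36$ times), and $g\gamma$ and $g\gamma+2hx_0$ (twice each). The last four lie in $(0.9,1.1)$.

An edge with a negative cosine in (\ref{eq:J}) meets one of the $14$ nodes other than the $r$'s. Such edges have total weight at most $14$, so
\begin{equation}\label{eq:trace}
\operatorname{tr}J(a)\le14g-36g+28<0\qquad\text{for all }a\in\cA .
\end{equation}
We will find a slow closed path in $\cA^\circ$ along which the transition matrix of $\dot u=J(a(t))u$ is a multiple of the identity. By (\ref{eq:trace}), this matrix must be a contraction.

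\subsection{Crossings of the eigenvalues}

\begin{definition}\label{def}
A network $a\in\cA$ is a \emph{$k$-crossing} if $\lambda_k=\lambda_{k+1}$ is an eigenvalue of $J(a)$ of multiplicity exactly two, and the following holds for some orthonormal basis $v,u$ of its eigenspace. There are directions $b,b'$ such that $a+\theta_1b+\theta_2b'\in\cA$ for all small $|\theta_1|,|\theta_2|$, and the derivatives $X,Y$ of $J$ in these directions satisfy
\begin{equation}\label{eq:cone}
v^TXv\ne u^TXu,\qquad v^TXu=0,\qquad v^TYu\ne0 .
\end{equation}
\end{definition}

\begin{lemma}\label{le:cross}
There is a $k$-crossing for every $k=1,\dots,49$.
\end{lemma}
\begin{proof}
1) \emph{The indices $2\le k\le13$ and $16\le k\le49$.} Add to the base network a clique with weights $s$, either on all the $l$'s or on all the $r$'s. Let $H$ be the space of vectors supported on the clique with zero sum. In each of the following cases, $H$ is an eigenspace of $J$:
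\[
\begin{array}{c|c|c|c}
\text{clique}&s&\text{eigenvalue on }H&\text{positions in the spectrum}\\\hline
l_1,\dots,l_{10}&0.01&g-0.1&2,\dots,10\\
l_1,\dots,l_{10}&0.1&g-1&6,\dots,14\\
r_1,\dots,r_{36}&0.01&-g-0.36&16,\dots,50
\end{array}
\]
The matrices $(e_i-e_j)(e_i-e_j)^T$ of the clique edges are linearly independent. By counting dimensions, they form a basis of the symmetric operators on $H$. Changing the clique weights therefore produces any small symmetric perturbation of $J$ on $H$, and leaves $J$ unchanged on $H^\perp$. So we can make any two consecutive eigenvalues on $H$ equal and the others on $H$ simple, and take $X=vv^T$ and $Y=vu^T+uv^T$.

2) \emph{The indices $k=14,15$.} Consider a star whose center is an $r$ and whose four leaves are $l$'s, with weights $s\in[0,\frac14)$. It contributes the eigenvalue $g+s$ three times, and the eigenvalues of
\[
\begin{pmatrix}g+s&-2s\\-2s&4s-g\end{pmatrix}.
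\]
One of the latter is positive. The other, $\mu(s)\in[-g,0)$, solves $s=(g^2-\mu^2)/(3g-5\mu)$, so it is strictly increasing in $s$. It equals $g-2$ at $s_0=2(g-1)/(5-g)$, and $s_0<\frac14$ because $g<13/9$.

Fix $s\in(s_0,\frac14)$. Put $s'=0$ if $k=14$, and fix $s'\in(s,\frac14)$ if $k=15$. Add to the base network:
\begin{itemize}
\item the star from $r_1$ to $l_3,\dots,l_6$, with weights $s$;
\item the star from $r_2$ to $l_7,\dots,l_{10}$, with weights $s'$;
\item the edge $l_1l_2$ of weight $x$, and the edges $r_1l_1$ and $r_1l_2$ of weights $\epsilon+y$ and $\epsilon-y$.
\end{itemize}
At $y=0$, the vector $v=(e_{l_1}-e_{l_2})/\sqrt2$ is an eigenvector with eigenvalue $g+\epsilon-2x$, and the restriction of $J$ to $v^\perp$ does not depend on $x$.

At $\epsilon=0$, this restriction has $13$ positive eigenvalues, and the rest are $\mu(s)$, $\mu(s')$ and copies of $-g$. Thus $\mu(s)$ is simple and has exactly $k-1$ eigenvalues above it. Its eigenvector is non-zero at $r_1$ and zero at $l_1,l_2$. For small $\epsilon>0$, it continues to a simple eigenvalue $\mu_\epsilon$ in the same position, whose unit eigenvector $u$ satisfies $u_{l_1}=u_{l_2}\ne u_{r_1}$.

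Choose $x=(g+\epsilon-\mu_\epsilon)/2$. As $\epsilon\to0$, this tends to $(g-\mu(s))/2\in(0,1)$, so the network is in $\cA$ for small $\epsilon$. Now $\lambda_k=\lambda_{k+1}=\mu_\epsilon$. The derivatives of $J$ in $x$ and $y$ are $X=-2vv^T$ and $Y=z_1z_1^T-z_2z_2^T$, where $z_i=e_{l_i}-e_{r_1}$. Since $v^TYu=\sqrt2(u_{l_1}-u_{r_1})\ne0$, (\ref{eq:cone}) holds.

3) \emph{The index $k=1$.} Add to the hexagon network the edge $l_1l_2$ of weight $x\in[0,\frac12]$, and the edges $l_1r_1$ and $l_2r_2$ of weights $\frac14+y$ and $\frac14-y$. The graph is bipartite, and its $42$ isolated nodes contribute eigenvalues $\pm g$. At $y=0$, the Jacobian on the other eight nodes commutes with the involution
\[
r_1\leftrightarrow r_2,\qquad l_1\leftrightarrow l_2,\qquad p_1\leftrightarrow q_1,\qquad q_2\leftrightarrow p_2 .
\]
In the coordinates $(r_1,l_1,p_1,q_2)$, its restrictions to even and odd vectors are
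\[
J_+=\begin{pmatrix}
\frac14-g&-\frac14&0&0\\
-\frac14&g+\frac14-2\epsilon\gamma&\epsilon\gamma&\epsilon\gamma\\
0&\epsilon\gamma&(g-\epsilon)\gamma&0\\
0&\epsilon\gamma&0&(g-\epsilon)\gamma
\end{pmatrix},\qquad
J_-=J_++\operatorname{diag}(0,-2x,2hx_\epsilon,2hx_\epsilon).
\]
After changing the sign of the first coordinate, both matrices are irreducible with non-negative off-diagonal entries. By the Perron--Frobenius theorem \cite{hj}, the largest eigenvalue of each is simple, and has an eigenvector with signs $(-,+,+,+)$.

At $x=0$ we have $\lambda_{\max}(J_-)>\lambda_{\max}(J_+)$, because $h>0$. At $x=\frac12$ and for small $\epsilon$, Gershgorin's theorem gives $\lambda_{\max}(J_-)<g$, whereas $\lambda_{\max}(J_+)\ge g+\frac14-2\epsilon\gamma>g$. So the two agree at some $x\in(0,\frac12)$, and there $\lambda_1=\lambda_2>\lambda_3$.

Let $v$ be the odd and $u$ the even unit eigenvector. The derivative of $J$ in $x$ is $X=-(e_{l_1}-e_{l_2})(e_{l_1}-e_{l_2})^T$, so $Xu=0$ and $v^TXv=-4v_{l_1}^2\ne0$. The derivative in $y$ is $Y=z_1z_1^T-z_2z_2^T$, where now $z_i=e_{l_i}-e_{r_i}$. The sign patterns give $v^TYu=2(v_{l_1}-v_{r_1})(u_{l_1}-u_{r_1})\ne0$.
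\end{proof}

\begin{remark}
The constant $\sqrt2$ enters at $k=1$. This crossing uses two oscillators on the far side of the circle that are more than $\frac\pi2$ apart. By (\ref{eq:beta}), a link of weight less than $1$ can hold them there when $g<\sqrt2(1+\omega)$.
\end{remark}

\subsection{Transition matrices of slow paths}

Fix $\nu>0$. A \emph{slow path} is a $C^\infty$ map $a:[0,t_f]\to\cA^\circ$, with $t_f>0$, that is constant near both ends and satisfies $|\dot a_{i,j}|<\nu$. Its transition matrix is $\Phi(t_f)$, where $\dot\Phi=J(a(t))\Phi$ and $\Phi(0)=I$. For $a,a'\in\cA^\circ$, let $\Gamma(a,a')$ be the interior, in $\mathbb R^{N\times N}$, of the set of transition matrices of slow paths from $a$ to $a'$.

Slow paths can be concatenated, and multiplication by an invertible matrix is an open map. So the transition matrix of a concatenation lies in the corresponding set $\Gamma$ whenever that of one of its pieces does. In particular,
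\begin{equation}\label{eq:semi}
\Gamma(a',a'')\,\Gamma(a,a')\subset\Gamma(a,a'').
\end{equation}
The next lemma is a version, for slow closed paths, of the accessibility theorem of geometric control \cite{js}.

\begin{lemma}\label{le:open}
For every $a\in\cA^\circ$, the set $\Gamma(a,a)$ contains matrices arbitrarily close to $I$. Consequently, every $\Gamma(a,a')$ is non-empty.
\end{lemma}
\begin{proof}
We first prove that the Lie algebra $\mathfrak g$ generated by $J(\cA)$ is all of $\mathbb R^{N\times N}$. Adding a weak edge to the base network shows that, for any axis nodes $i,j$, the matrix $(e_i-e_j)(e_i-e_j)^T$ is in the span of $J(\cA)$. Put $z=e_{r_1}-e_{r_2}$. Among the subspaces $W$ that contain $z$ and satisfy $uv^T\in\mathfrak g$ for all $u,v\in W$, choose one of largest dimension. Its orthogonal projection $\Pi$ is in $\mathfrak g$.

For $J\in J(\cA)$, put $Q=(I-\Pi)J\Pi$. Then $[\Pi,J]=Q^T-Q$ and $[\Pi,[\Pi,J]]=Q^T+Q$, so $Q,Q^T\in\mathfrak g$. For $u,v\in W$,
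\[
[Q,uv^T]=(Qu)v^T,\qquad[vu^T,Q^T]=v(Qu)^T,\qquad
[(Qu)z^T,z(Qv)^T]=2(Qu)(Qv)^T-\big((Qv)^TQu\big)zz^T .
\]
Hence $W+QW$ has the same property as $W$, and maximality gives $Q=0$. Thus $W$ and $W^\perp$ are invariant under $J(\cA)$.

Applying $(e_{r_1}-e_j)(e_{r_1}-e_j)^T$ to $z$ shows that $e_{r_1}-e_j\in W$ for every axis node $j$. The base Jacobian maps $e_{l_1}-e_{r_1}$ to $g(e_{l_1}+e_{r_1})$. So $e_j\in W$ for every axis node $j$. Any $u\in W^\perp$ therefore vanishes on the axis nodes, and so does $Ju$. The rows $l_1,l_2$ of the hexagon Jacobian and the row $l_1$ of the triangle Jacobian give
\[
u_{p_1}+u_{q_2}=u_{q_1}+u_{p_2}=u_{p_1}+u_{q_1}=0 .
\]
So $u$ is a multiple of $(e_{p_1}-e_{q_1})+(e_{p_2}-e_{q_2})$. The two summands are eigenvectors of the triangle Jacobian, with the distinct eigenvalues $(g-\epsilon)\gamma+2hx_\epsilon<g\gamma+2hx_0$. Their sum does not span an invariant line. Hence $W^\perp=0$ and $\mathfrak g=\mathbb R^{N\times N}$.

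Next let $Z=zz^T$. For a piecewise constant path $\hat a$ in $\cA$, let $V(\hat a)$ be the span of the matrices $\Phi(t)^{-1}Z\Phi(t)$ along it, and let $V$ be the sum of all these spaces. Prefixing a constant piece shows that $e^{-tJ}Ve^{tJ}\subset V$ for $t\ge0$ and $J\in J(\cA)$. Hence $[J,V]\subset V$, so $V$ is a Lie ideal of $\mathbb R^{N\times N}$. The only non-zero proper ideals are the scalar matrices and the traceless matrices, and $Z$ is in neither. Thus $V=\mathbb R^{N\times N}$.

Choose $\hat a$, defined on $[0,t_f]$, with $\dim V(\hat a)$ maximal. Appending a path cannot enlarge $V(\hat a)$, so $V(\hat a)\supset\Phi(t_f)^{-1}V\Phi(t_f)=\mathbb R^{N\times N}$. Hence there are $N^2$ times $t_m\in(0,t_f)$ at which the matrices $\Phi(t_m)^{-1}Z\Phi(t_m)$ are linearly independent. Independence persists under $L^1$-small changes of the path. We may thus replace $\hat a$ by a smooth path in $\cA$ that equals $a$ near both ends.

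Now consider the path $a+\theta(\hat a(t/\tau)-a)$ on $[0,\tau t_f]$. The determinant of the corresponding $N^2$ matrices, taken at the times $\tau t_m$, extends to an entire function of $(\theta,\tau)$. It is non-zero at $(1,1)$, and hence on a dense subset of $\mathbb R^2$. Choose a point of this subset with $\tau$ and $\theta/\tau$ positive and small. The path is then slow, and its transition matrix is close to $I$.

Finally, subtract $\sum_m\kappa_m\chi_m(t)$ from the weight of the edge $r_1r_2$, where $\chi_m$ is a narrow smooth bump of integral $1$ at $\tau t_m$. This direction is parallel to the affine hull of $\cA$, so the path stays slow for small $\kappa$. At $\kappa=0$, the derivative of its transition matrix in $\kappa_m$ is $\Phi(\tau t_f)\int\chi_m\Phi^{-1}Z\Phi\,dt$. These derivatives are independent if the bumps are narrow enough. By the inverse function theorem, $\Phi(\tau t_f)\in\Gamma(a,a)$. Following this loop by a slow motion along the segment from $a$ to $a'$ gives an element of $\Gamma(a,a')$.
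\end{proof}

\subsection{Method for exchanging eigendirections}

A \emph{frame at $a\in\cA^\circ$} is an ordered basis $f_1,\dots,f_N$ of $\mathbb R^N$ in which some element of $\Gamma(a,a)$ is diagonal, with positive and strictly decreasing entries. A crossing lets us exchange two neighboring directions of a frame:

\begin{lemma}\label{le:swap}
For every $k=1,\dots,N-1$, there are $a'\in\cA^\circ$, a frame $(f_i)$ at $a'$, and an element of $\Gamma(a',a')$ that exchanges the lines $\mathbb Rf_k$ and $\mathbb Rf_{k+1}$ and preserves each other line $\mathbb Rf_i$.
\end{lemma}
\begin{proof}
Let $a$ be a $k$-crossing, given by Lemma~\ref{le:cross}, with the notation of Definition~\ref{def}. Write $J=J(a)$, and let $U$ be the $N\times2$ matrix with columns $v,u$. For a real matrix $B$ near $e^J$, let $P(B)$ be the spectral projection for its two eigenvalues near $e^{\lambda_k}$. The equation $BP(B)U=P(B)U\hat B$ defines a real $2\times2$ matrix $\hat B$ that depends smoothly on $B$. At $B=e^J$ we have $P(B)U=U$ and $\hat B=e^{\lambda_k}I$. Differentiating there and multiplying by $U^T$ gives $d\hat B=U^T(dB)U$.

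Fix a smooth bump $\chi$ of integral $1$, supported in $(0,1)$. Let $\Psi(a',\theta)$ be the transition matrix on $[0,1]$ of the path
\begin{equation}\label{eq:loop}
a'+\chi(t)(\theta_1b+\theta_2b').
\end{equation}
For a matrix $M$ near $I$, put $B=M\Psi(a',\theta)$ and consider the equations
\begin{equation}\label{eq:conformal}
\hat B_{11}-\hat B_{22}=0,\qquad\hat B_{12}+\hat B_{21}=0 .
\end{equation}
They hold at $(M,a',\theta)=(I,a,0)$. At this point $\partial_{\theta_1}\Psi=\int_0^1\chi(t)e^{(1-t)J}Xe^{tJ}dt$, so $\partial_{\theta_1}\hat B=e^{\lambda_k}U^TXU$. Likewise, $\partial_{\theta_2}\hat B=e^{\lambda_k}U^TYU$. By (\ref{eq:cone}), the derivative of (\ref{eq:conformal}) in $\theta$ is invertible. By the implicit function theorem, (\ref{eq:conformal}) has a solution $\theta$ for all $(M,a')$ near $(I,a)$, and $\theta\to0$ as $(M,a')\to(I,a)$.

Take $a'=(1-s)a+sa^0$, with $a^0\in\cA^\circ$ fixed and $s>0$ small. By Lemma~\ref{le:open}, take $M\in\Gamma(a',a')$ close to $I$. Each point of the path (\ref{eq:loop}) is then $(1-s)$ times a point of $\cA$ plus $sa^0$, so it lies in $\cA^\circ$. The path is slow because $\theta$ is small. Hence $B\in\Gamma(a',a')$.

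By (\ref{eq:conformal}), $B$ acts on an invariant plane, in a suitable basis, as a positive multiple of a rotation. Since $B$ is near $e^J$, on the complementary invariant subspace it has $k-1$ eigenvalues of larger modulus, and the rest have smaller modulus. Using openness, perturb these two blocks so that the description stays valid, $B$ is diagonalizable over $\mathbb C$, and the arguments of all its eigenvalues are rational multiples of $\pi$.

Some power $D=B^n\in\Gamma(a',a')$ is then diagonal in a real basis $(f_i)$. Its entries are positive and non-increasing, and the $k$th equals the $(k+1)$th. A small change of these entries makes them strictly decreasing, so $(f_i)$ is a frame. In this basis, let $R$ rotate the coordinates $k,k+1$ through $\pi/(2m)$ and fix the others. It commutes with $D$, and $DR\in\Gamma(a',a')$ for large $m$. The matrix $(DR)^m=D^mR^m$ has the required property.
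\end{proof}

These exchanges occur at different networks and in different frames. They can be carried exactly from one frame to another:

\begin{lemma}\label{le:transport}
If $(f_i)$ is a frame at $a$ and $(f_i')$ is a frame at $a'$, then some element of $\Gamma(a,a')$ maps $\mathbb Rf_i$ onto $\mathbb Rf_i'$ for every $i$.
\end{lemma}
\begin{proof}
Use the basis $(f_i)$ at $a$ and the basis $(f_i')$ at $a'$. Let $D\in\Gamma(a,a)$ and $E\in\Gamma(a',a')$ be the diagonal matrices that define the frames. The non-empty open set $\Gamma(a,a')$ contains a matrix $M$ with non-zero leading principal minors. Write $M=L\Delta U$, with $L$ unit lower triangular, $\Delta$ diagonal, and $U$ unit upper triangular. Then
\[
E^nMD^n=L_n(E^n\Delta D^n)U_n,\qquad L_n=E^nLE^{-n},\qquad U_n=D^{-n}UD^n .
\]
The entries of $D$ and $E$ are positive and strictly decreasing, so $L_n\to I$ and $U_n\to I$. By openness, $EL_n^{-1}\in\Gamma(a',a')$ and $U_n^{-1}D\in\Gamma(a,a)$ for large $n$. By (\ref{eq:semi}), $\Gamma(a,a')$ contains the invertible diagonal matrix
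\[
(EL_n^{-1})\,E^nMD^n\,(U_n^{-1}D)=E^{n+1}\Delta D^{n+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
1) Fix a frame $(f_i)$ at some $a\in\cA^\circ$, which exists by Lemma~\ref{le:swap}. For each $k$, use Lemma~\ref{le:transport} to pass to the frame of Lemma~\ref{le:swap}, apply the exchange, and return by Lemma~\ref{le:transport}. This gives $C_k\in\Gamma(a,a)$ that exchanges $\mathbb Rf_k$ and $\mathbb Rf_{k+1}$ and preserves the other lines.

The product $C=C_1\cdots C_{N-1}$ permutes the $N$ lines in a single cycle. So $C^N$ multiplies every $f_i$ by the same number $\rho$, the product of the non-zero entries of $C$ in this basis. Thus $\rho I\in\Gamma(a,a)$ is the transition matrix of a closed slow path $a(t)$, $0\le t\le t_f$. By (\ref{eq:trace}),
\[
|\rho|^N=\exp\int_0^{t_f}\operatorname{tr}J(a(t))\,dt<1 .
\]
Repeat this path periodically. The coupling is smooth and has the stated bounds, $\xi^*$ is an equilibrium at all times, and all its Floquet multipliers equal $\rho$. Hence $\xi^*$ is locally exponentially stable.

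2) The period map of the coupling in 1) has derivative $\rho I$ at $\xi^*$. So it sends a small closed ball around $\xi^*$ into the interior of that ball, and solutions from the ball stay within $\frac\pi8$ of $\xi^*$ during a period. Divide the period into short intervals. On each of them, write the mean of $a(t)$ as a convex combination of matchings, and activate each matching for the corresponding fraction of the interval. Call this coupling $\tilde a$.

As the mesh tends to zero, $\int_0^t(\tilde a-a)\,ds\to0$ uniformly in $t$. Since (\ref{eq:xi}) is affine in the coupling, integration by parts and Gronwall's inequality show that the solutions converge on $[0,t_f]$, uniformly in time and in the initial state. For a fine mesh, the ball is therefore still mapped into itself, and its solutions stay at distance less than $\frac\pi4$ from $\xi^*$. Repeating $\tilde a$ periodically completes the proof.
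\end{proof}

\begin{remark}
Let $S$ consist of the $14$ nodes other than the $r$'s. By (\ref{eq:J}), $\one_S^TJ(a)\one_S\ge10g$ for every $a\in\cA$. So $\xi^*$ is linearly unstable for every frozen network along the slow path, and also for the time-averaged network. Its stability is not visible in either approximation, however small $\nu$ is.
\end{remark}

\begin{remark}
The proof gives no estimate of the period or of the probability $p>0$ of the basin of $\xi^*$. In a network of $n$ disjoint copies driven by the same pacemaker, entrainment from uniformly random phases has probability at most $(1-p)^n$. So in the range of Theorem~\ref{th:sharp}, the infimum of this probability over networks of all sizes is $0$, whereas under (\ref{eq:cond}) the probability is always $1$.
\end{remark}

\section{Conclusions}

The critical pacemaker strength has been determined for Kuramoto oscillators with non-negative, prescribed, time-varying coupling and a pacemaker acting on every node. With identical natural frequencies and in-degrees at most $d$, a strength $g>\sqrt2\,d$ gives almost global synchronization at asymptotic rate at least $g$, for any number of oscillators. For $g<\sqrt2\,d$, synchronization can fail on an open set, even with symmetric and arbitrarily slow coupling. With detunings at most $\omega$, the condition $g>\sqrt2(d+\omega)$ is sufficient for almost global entrainment, and it is optimal when $\omega\le d/50$. We have not determined what happens at equality, the optimal condition for larger detuning, or the optimal constant when the coupling does not vary in time.

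\end{document}
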